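# Minimax holdout sets for predictive model updating

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk score that guides treatment alters the outcomes on which its successor would be trained. One remedy is to withhold the score from a 'holdout set'. Haidar-Wehbe, Emerson, Aslett and Liley showed that, under Lipschitz drift, this limits the excess number of adverse events among $N$ patients to $O(N^{2/3})$. We prove that the correct order is $N^{3/5}$. The matching lower bound covers every strategy, including those which learn from treated patients. We extend the sharp rate to rough or discontinuous drift and to power-law learning curves, and we attain it with no knowledge of the drift and no logarithmic loss. We also determine when a holdout set is needed. For nonparametric learning curves, every strategy without one has nearly linear worst-case cost. For a known parametric model and population, the rate $N^{3/5}$ is attainable without one, but the worst-case constant is exponential in the complexity of the model.

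## 1 Introduction

Clinical risk scores lose accuracy as the relation between covariates and outcomes drifts, and must be refitted. Once a score is in use, however, high-risk patients are treated, and their outcomes understate the risk which the score is meant to report. Refitting on a holdout set of patients who receive no score removes this bias, at a cost to those patients.

Haidar-Wehbe et al. (2025), hereafter HEAL, quantified this cost. Their Theorem 1 gives a total excess cost of $O(N^{2/3})$ when the holdout size and update frequency are tuned. They compare this with particular alternatives, whose costs are linear in $N$. This leaves open whether the exponent is the best possible, how to tune the strategy when the drift is unknown, and whether some other strategy could do without holdouts.

We address all three questions. For Lipschitz drift and large $N$, the worst-case costs are as follows.

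| Error with $n$ training samples | HEAL | Best strategy | Strategies without holdouts |
|---|---|---|---|
| $A/n$ | $O(N^{2/3})$ | $\Theta(A^{2/5}N^{3/5})$ | $\Omega(e^{A/25}N^{3/5})$ |
| $O(n^{-1/q})$, $q>1$ | not covered | $\Theta(N^{(2q+1)/(2q+3)})$ | $\Omega(N/(\log N)^{1/(q-1)})$ |

Section 2 sets out the model. Section 3 states the upper and lower bounds on cost, and Section 4 treats strategies without holdouts. Section 5 describes the algorithms. All proofs are in the Supplement.

### 1.1 Motivating example

HEAL consider the ASPRE score, which identifies pregnancies at high risk of pre-eclampsia so that aspirin can be offered. Taking the interval between updates to be five years, they recommend holding out about 12,000 of 400,000 pregnancies.

A suitable interval depends on how fast risk changes, which is seldom known in advance. Risk may also change abruptly, for example when ultrasound equipment is replaced. A health service would therefore like to increase its holdout set only when there is evidence that the score is failing. That evidence must itself be paid for with held-out patients.

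### 1.2 Review of related work

Liley et al. (2021) proposed holdout sets as a remedy for updating bias, a phenomenon related to performative prediction (Perdomo et al., 2020). Chislett et al. (2024) discuss their ethics, and Feng et al. (2022) study monitoring in the presence of interventions. We know of no earlier improvement of the bound of HEAL, and of no lower bound over all strategies in their model.

Several neighbouring problems are well studied. When all outcomes are observed for free, a sequence of bounded variation can be forecast with total squared error $N^{1/3}$ up to logarithms (Baby and Wang, 2019). Limited labels are treated by Cesa-Bianchi et al. (2005) for a fixed comparator, and by Hanneke et al. (2015) for drifting classifiers. Learning from treated patients alone is a form of bandit optimisation (Shamir, 2013; Besbes et al., 2015; Liu et al., 2025), where the exponent $3/5$ also arises in lower bounds. In the present problem both kinds of feedback are available, and the number of labels must be chosen from the data.

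We borrow several techniques. Our aggregation rule is exponential weighting (Cesa-Bianchi and Lugosi, 2006) over the partition trees of Veness et al. (2013), and we count cells as in Birman and Solomjak (1967). Randomly timed tests at many scales come from Auer et al. (2019) and Wei and Luo (2021). The lower bounds use independent time blocks, as in Besbes et al. (2015), and a 'haystack' of alternatives, as in Amin et al. (2011). Theorem 5 uses local entropy (Le Cam, 1973) and a search through successively finer nets, as in Neykov (2023).

## 2 Problem description

### 2.1 General setup

We rescale time so that the horizon is $[0,1]$. Patients arrive as a Poisson process of rate $N\ge3$. A patient arriving at time $t$ is either held out or assigned a risk score $\rho:\mathscr X\to[0,1]$. We then observe covariates $X\sim\mu_t$ and a binary outcome $Y$. Its mean is $f_t(X)$ for a held-out patient and $g_t(X,\rho)$ otherwise. Given the time and the action, $(X,Y)$ is independent of the past. The objects $\mu,f,g$ are deterministic, measurable and unknown.

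Write $\|\phi\|_t^2=\int\phi^2\,d\mu_t$. For an interval $J$, define
$$\omega(J)=\sup_{t,u\in J\cap[0,1]}\|f_t-f_u\|_\infty,\qquad \nu(J)=\sup_{t,u\in J\cap[0,1]}\ \sup_E|\mu_t(E)-\mu_u(E)|,$$
with empty suprema equal to zero.

A *strategy* chooses each action using randomisation and all earlier observations, including those on scored patients. Our lower bounds also allow it to know the arrival times in advance. We distinguish four kinds.

- **Periodic.** This is the strategy of HEAL. Time is divided into epochs of length $\delta$. In the final time $s\le\delta$ of each epoch, $n$ random patients are held out to train the next score. If fewer than $n$ arrive, the next epoch has no score. The first score is fitted to $n$ samples at time $0$.
- **Tracking.** Patients are held out at a constant rate $\lambda$, and scores fitted over many window lengths are combined (Algorithm 1).
- **Audited.** Tracking is supplemented by random audits, which determine $\lambda$ (Algorithm 2).
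- **Holdout-free.** This is any strategy which assigns every patient a score.

## 3 The cost of using a holdout set

Our first assumption combines Assumptions A5 and A6 of HEAL.

**Assumption 1 (Costs).** There are constants $k_1,k_2>0$ such that, for all $t$ and $\rho$, with $X\sim\mu_t$,
$$\mathbb E\{f_t(X)-g_t(X,f_t)\}=k_1,\qquad \mathbb E\{g_t(X,\rho)-g_t(X,f_t)\}=k_2\|\rho-f_t\|_t^2.$$

The total cost $C$ accordingly charges $k_1$ for each held-out patient and $k_2\|\rho-f_t\|_t^2$ for each scored patient. Thus $\mathbb E C$ is the expected number of adverse events in excess of those under a perfect score.

We replace Lipschitz continuity by weaker conditions which permit jumps.

**Assumption 2 (Drift in risk).** For some $p\ge1$ and $V\ge0$, any disjoint intervals $J_i$ satisfy $\sum_i\omega(J_i)^p\le V^p$.

**Assumption 3 (Drift in population).** For some $W\ge0$, any disjoint intervals $J_i$ satisfy $\sum_i\nu(J_i)\le W$.

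Lipschitz drift, as in HEAL's A2 and A3, satisfies these with $p=1$. Hölder drift of exponent $1/p$ also satisfies Assumption 2.

We treat the fitting procedure, or *learner*, as a black box.

**Assumption 4 (Learning curve).** There are $A,q\ge1$ with the following property. Let $J\subseteq J'\subseteq[0,1]$ be intervals. Let $\hat\rho$ be fitted to $n\ge1$ independent held-out patients whose times are uniform on $J$. Then, for all $u\in J'$,
$$\mathbb E\|\hat\rho-f_u\|_u^2\le(A/n)^{1/q}+10\,\omega(J')^2.$$

HEAL's A4 requires error $O(1/n)$ in estimating the average of $f_t$ over $J$. By the triangle inequality, it implies Assumption 4 with $q=1$.

The first result shows that the periodic strategy already improves on $N^{2/3}$ when tuned differently.

**Theorem 1.** *Suppose Assumptions 1 and 4 hold with $q=1$, and $\|f_t-f_u\|_\infty\le V|t-u|$. If $1/\delta$ is an integer and $2n/N\le s\le\delta$, the periodic strategy satisfies*
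$$\mathbb E C\le k_1n/\delta+k_2N\left(A/n+40V^2\delta^2\right)+k_1Ne^{-n/4}.$$
*In particular, $n=\Theta(N^{2/5})$ and $\delta=\Theta(N^{-1/5})$ give $\mathbb E C=O(N^{3/5})$.*

This gain is elementary: drift contributes $N\delta^2$, where HEAL bound it by $N\delta$. Their optimisation therefore leads to updates which are too frequent and holdout sets which are too small.

Our main results concern the general rate
$$R=N\left(\frac{AV^p}{N}\right)^{1/(1+q+p/2)},$$
which equals $(AV)^{2/5}N^{3/5}$ when $p=q=1$. We write $x\lesssim y$ if $x\le cy$ for a constant $c$ depending only on $k_1,k_2$.

**Theorem 2.** *Suppose Assumptions 1, 2 and 4 hold.*

*(a) Let $\Lambda=\max\{R,\,N(A\log N/N)^{1/(1+q)}\}$. The tracking strategy with $\lambda=\min(\Lambda,N)$ has $\mathbb E C\lesssim\Lambda$.*

*(b) Suppose Assumption 3 also holds, and let $L\ge\max(A,\log N)$. The audited strategy, whose only inputs are $N$, $q$, $L$ and the learner, has*
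$$\mathbb E C\lesssim R+N\left(\frac{L(W+\log N)}{N}\right)^{1/(1+q)}+\frac LA\,R\sqrt{\frac RN}.$$

For fixed $p,q,A,W$ and $V>0$, we may take $L=\log N$ once $N$ is large. The last two terms are then $o(R)$. A single strategy therefore has cost $O(R)$ for every $p$ and $V$.

**Theorem 3.** *Let $k_1,k_2\le1/4$, $A\ge25$, $V>0$ and $p,q\ge1$. Put $\kappa=\min(k_1,k_2)/3600$. For every $N$ there is a finite family of problems satisfying Assumptions 1–4, with $W=0$ and a common learner, such that every strategy has*
$$\mathbb E C\ge\kappa\min(R,\,NV^2,\,N)$$
*on some member of the family. This holds even if the strategy knows the family, $\mu$ and $f_0$.*

For large $N$, the minimax cost is thus of order $R$, including its dependence on $A$ and $V$. When $p=q=1$, the family also satisfies A1–A7 of HEAL in their original form (Supplement S4.1). The exponent $3/5$ cannot be improved under their hypotheses.

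For a score such as ASPRE, this suggests that a population 32 times larger should be served by updating twice as often, with four times as many patients held out per update.

HEAL also show that, for fixed $\delta$, holdouts are asymptotically as good as an oracle which sees untreated outcomes for free. This equivalence depends on $\delta$ being fixed. When $p=q=1$, Lemma S1 with $\lambda=N$ gives an oracle cost of $O(N^{1/3})$, which is polynomially below the bound of Theorem 3.

### 3.1 Robustness

Theorems 1 and 2 never use the outcomes of scored patients. They remain true if the equalities in Assumption 1 are replaced by upper bounds. Theorems 1 and 2(a) do not require Assumption 3.

The audited strategy adapts to the drift, but it needs $q$ and an upper bound on $A$. Theorem 2 also uses conditional independence of patients and immediate observation of outcomes. We do not treat reporting delays, which matter for pregnancy outcomes.

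The lower bounds are worst-case statements. In the hard problems, $g_t$ depends on a score only through its overall error, as HEAL's model permits. Structural knowledge of the intervention could allow lower costs.

## 4 When a holdout set is necessary

HEAL argue that $f_t$ essentially cannot be tracked without holdouts, because it is not identifiable from the outcomes under a single score. A strategy may, however, give different scores to different patients and compare their event rates. The next theorem covers all such strategies.

**Theorem 4.** *Under the conditions of Theorem 3, there are families as in that theorem on which every holdout-free strategy has worst-case expected cost at least*
$$\kappa N\min\left\{1,\ V^2,\ \left(\frac{e^{A/10}V^p}{N}\right)^{1/(2+p/2)}\right\}\quad\text{if }q=1,$$
$$\kappa N\min\left\{1,\ V^2,\ \left(\frac{A}{10\log N}\right)^{1/(q-1)}\right\}\quad\text{if }q>1.$$

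When $q>1$, holdouts therefore save a power of $N$. When $p=q=1$, the two lower bounds differ only in their dependence on $A$. The next result shows that this reflects the truth.

**Theorem 5.** *Suppose Assumption 1 holds, $\mu_t=\mu$ is known, and $\|f_t-f_u\|_\infty\le V|t-u|$ for a known $V\ge1$. Suppose every $f_t$ lies in a known class $\mathcal F$ of functions into $[1/4,3/4]$. Suppose also that, for every $n$, some learner estimates each $f\in\mathcal F$ from $n$ independent untreated observations with mean-square error at most $A/n$, where $A\ge1$. Then there is a holdout-free strategy with*
$$\mathbb E C\lesssim e^{cA}V^{2/5}N^{3/5},$$
*where $c$ is an absolute constant.*

The family in Theorem 4 satisfies these hypotheses when $p=q=1$ and $V\ge1$. For this class of problems, doing without holdouts changes the factor $A^{2/5}$ to $e^{\Theta(A)}$ and leaves the exponent of $N$ unchanged.

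### 4.1 Note on ethics

The case for holdout sets rests partly on the lack of an alternative. Theorem 4 supports that case for complex models. For simple models, Theorem 5 gives an alternative in principle. It still randomises patients between scores, some of them poor, and so raises its own questions of consent.

## 5 Choosing the holdout rate from the data

### 5.1 Tracking at a given rate

Fix a start time $t_0$ and let $D=\lceil\log_2N\rceil$. A *cell* of depth $j\in\{0,\dots,D\}$ is an interval
$$I=[t_0+i2^{-j},\,t_0+(i+1)2^{-j}),\qquad 0\le i<2^j.$$
It is *leftmost* if $i=0$. Otherwise, $I^-$ denotes the preceding cell of the same depth.

**Algorithm 1 (Tracking at rate $\lambda\le N$).**

1. Place each patient in the *routine* holdout set independently with probability $\lambda/N$.
2. At the start of each cell $I$, fit $\rho_I$ to the routine holdout patients of $I^-$. If $I$ is leftmost or there are no such patients, set $\rho_I=1/2$.
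3. For each partition $P$ of $[t_0,t_0+1)$ into cells, let $\rho^P_t=\rho_I$ for $t\in I\in P$.
4. At time $t$, use the weighted average $\rho_t$ of the scores $\rho_t^P$, with weights proportional to
$$4^{-|P|}\exp\Big\{-\tfrac12\sum_{t_i<t}\big(Y_i-\rho^P_{t_i}(X_i)\big)^2\Big\}.$$
The sum is over routine holdout patients.

The weights factorise over cells, so the average can be computed recursively as in Veness et al. (2013).

### 5.2 Audits

Algorithm 1 adapts its window length to the drift, but it cannot tell whether $\lambda$ is large enough. For that purpose we test the current score against freshly fitted ones. For $z\in(0,1]$, put
$$n(z)=64Lz^{-q},\qquad w(z)=2n(z)/N.$$

An *audit* of a score $\rho$ at time $t$ and level $z$ holds out every patient in $(t,t+w(z)]$. One fair coin per patient assigns them to a training or a test group. We fit $\rho'$ to the training group, taking $\rho'=1/2$ if it is empty. The audit raises an *alarm* at time $t+w(z)$ if
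$$S=\sum_{\text{test}}\left\{(Y-\rho(X))^2-(Y-\rho'(X))^2\right\}>n(z)z.$$

**Algorithm 2 (Audited strategy).** Start with $\lambda=\lambda_0=N(L\log N/N)^{1/(1+q)}$, and repeat the following *phase* until time $1$.

1. If $\lambda\ge N$, hold out all remaining patients. Otherwise, start Algorithm 1 afresh at rate $\lambda$.
2. For each $z\in\{1,\frac12,\frac14,\dots\}$ with $z\ge\lambda/N$, launch level-$z$ audits at the times of an independent Poisson process of rate $Nz/\lambda$. Each audit tests the score in use at its launch. Audits may overlap. Omit those which would end after time $1$.
3. At the first alarm, cancel unfinished audits, double $\lambda$ and begin a new phase.

Large errors are sought by frequent short audits, and small errors by rare long ones. The rates are chosen so that an alarm tends to occur when the accumulated cost of inaccuracy is comparable to $\lambda$, the budget for routine holdouts.

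## 6 Concluding remarks

The minimax cost of updating a risk score in the model of HEAL is of order $N^{3/5}$. More generally it is of order $R$, and ignorance of the drift costs asymptotically no more than a constant factor. Holdout sets are needed to reach this rate for nonparametric learning curves, and can save an exponential factor in model complexity for parametric ones.

We have not optimised the numerical constants, and Algorithm 2 would need calibration before clinical use. Delayed outcomes, and drift which is itself caused by the score, remain open.

---

# Supplementary materials

## S1 General notation and standard facts

Logarithms are natural, and $\mathrm{KL}$ denotes Kullback–Leibler divergence. We use the following facts (see Kingman, 1993; Tsybakov, 2009).

- **Compensation.** Suppose $\psi_t\ge0$ is determined before time $t$. Its expected sum over Poisson arrivals of rate $\lambda$ is $\lambda\,\mathbb E\int\psi_t\,dt$.
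- **Campbell's formula.** For a Poisson process with finite intensity measure $m$ and bounded $\psi$, we have $\mathbb E\exp(\sum\psi)=\exp\int(e^\psi-1)\,dm$.
- **Fano's inequality.** For disjoint events $G_1,\dots,G_M$ with $M\ge2$, and any laws $P_0,\dots,P_M$,
$$\frac1M\sum_{j=1}^M P_j(G_j)\le\frac{\log2+\max_j\mathrm{KL}(P_j\|P_0)}{\log M}.$$
- **Pinsker's inequality.** For any event $G$, we have $|P(G)-P'(G)|\le\sqrt{\mathrm{KL}(P\|P')/2}$.
- **Bernoulli divergence.** For $u,v\in[1/4,3/4]$,
$$\mathrm{KL}(\mathrm{Bern}(u)\|\mathrm{Bern}(v))\le\frac{(u-v)^2}{v(1-v)}\le6(u-v)^2.\tag{1}$$

We also need Assumption 4 when the sample size $m$ is Poisson with mean $n$, with $\hat\rho=1/2$ if $m=0$. Given $m$, the expected error is at most $\{2A/(m+1)\}^{1/q}+10\omega(J')^2$. Since $\mathbb E(m+1)^{-1}\le1/n$, Jensen's inequality gives
$$\mathbb E\|\hat\rho-f_u\|_u^2\le(2A/n)^{1/q}+10\,\omega(J')^2.\tag{2}$$

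## S2 Proof of Theorem 1

The holdout sets cost at most $k_1n/\delta$. Since $Ns\ge2n$, the Poisson Chernoff bound shows that a training window contains fewer than $n$ patients with probability at most $e^{-Ns/8}\le e^{-n/4}$. Epochs without a score therefore cost at most $k_1Ne^{-n/4}$ in expectation.

Otherwise, the $n$ training times are independent and uniform on the window. The window and the following epoch form an interval $J'$ of length at most $2\delta$, so $\omega(J')\le2V\delta$. By Assumption 4, each scored patient has expected cost at most $k_2(A/n+40V^2\delta^2)$. The same bound holds in the first epoch. Summing gives the result. ∎

## S3 Proof of Theorem 2

Throughout this section, $\xi_t=\|\rho_t-f_t\|_t^2$ is the error of Algorithm 1.

### S3.1 The tracking strategy

**Lemma S1.** *Let $z\in(0,1]$ and $K=\max(V^pz^{-p/2},\log N)$. Under Assumptions 2 and 4, if $AKz^{-q}\le\lambda\le N$, then*
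$$\mathbb E\int_{t_0}^1\xi_t\,dt\le208z.$$

*Proof.* For $y\in\{0,1\}$, the function $u\mapsto e^{-(y-u)^2/2}$ is concave on $[0,1]$. Each routine holdout patient therefore multiplies the total weight by at most $\exp\{-(Y_i-\rho_{t_i}(X_i))^2/2\}$.

The initial total weight $a_D=\sum_P4^{-|P|}$ satisfies $a_0=1/4$ and $a_{D+1}=1/4+a_D^2$, so it is at most $1/2$. Comparing the final total weight with the weight of any one partition $P$ gives
$$\sum_i(Y_i-\rho_{t_i}(X_i))^2\le\sum_i(Y_i-\rho^P_{t_i}(X_i))^2+3|P|.$$
Subtract $\sum_i(Y_i-f_{t_i}(X_i))^2$ from both sides and take expectations. By compensation,
$$\mathbb E\int_{t_0}^1\xi_t\,dt\le\mathbb E\int_{t_0}^1\|\rho_t^P-f_t\|_t^2\,dt+\frac{3|P|}\lambda.\tag{3}$$

We now choose $P$. Call a non-leftmost cell *rough* if $|I|\,\omega(I^-\cup I)^2>z/K$. Starting from $[t_0,t_0+1)$, repeatedly bisect every cell of depth less than $D$ which is leftmost or rough.

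At depth $j$, the intervals $I^-\cup I$ form two disjoint families. By Assumption 2, the number of rough cells of depth $j$ is at most
$$2V^p\left(\frac{K}{2^jz}\right)^{p/2}\le2K(K/2^j)^{p/2}.$$
It is also at most $2^j$. The total number of rough cells is thus at most
$$\sum_{2^j\le K}2^j+2K\sum_{2^j>K}(K/2^j)^{1/2}\le9K.$$
Hence $|P|\le1+D+9K\le13K$.

A cell of $P$ of depth $D$ contributes at most $|I|\le1/\lambda$ to the integral on the right of (3). Every other cell of $P$ is neither leftmost nor rough. By (2), it contributes at most
$$|I|\left(\frac{2A}{\lambda|I|}\right)^{1/q}+\frac{10z}{K}.$$
Since $\sum_{I\in P}|I|=1$, Jensen's inequality bounds the right side of (3) by
$$\left(\frac{2A|P|}\lambda\right)^{1/q}+\frac{10z|P|}K+\frac{4|P|}\lambda\le26z+130z+52z.\qquad∎$$

*Proof of Theorem 2(a).* If $\Lambda\ge N$, everyone is held out and the expected cost is $k_1N$. Otherwise, put $z=\Lambda/N$. The two lower bounds defining $\Lambda$ rearrange to
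$$\Lambda\ge AV^pz^{-q-p/2},\qquad\Lambda\ge Az^{-q}\log N.\tag{4}$$
Lemma S1 applies and gives $\mathbb E C\le(k_1+208k_2)\Lambda$. ∎

### S3.2 A single audit

**Lemma S2.** *Audit a fixed score $\rho$ at time $t$ and level $z$, where $J=[t,t+w(z)]\subseteq[0,1]$. Put $\xi=\|\rho-f_t\|_t^2$ and $d=\omega(J)^2+\nu(J)$.*

*(i) If $z\ge6(\xi+d)$, the probability of an alarm is at most $N^{-2}$.*

*(ii) If $d\le z\le\xi/142$, it is at least $1/4$.*

*Proof.* Write $n=n(z)$, so that $nz\ge64L$. For $u\in J$, let $a_u=\|\rho-f_u\|_u^2$ and $a'_u=\|\rho'-f_u\|_u^2$. Let $\bar a$ and $\bar a'$ be their averages over $J$. Since $\|\rho-f_t\|_u^2$ differs from $\xi$ by at most $\nu(J)$, the inequality $(x+y)^2\le2x^2+2y^2$ gives
$$\xi/2-d\le\bar a\le2(\xi+d).\tag{5}$$

Condition on $\rho'$, which is independent of the test group. A summand $\Delta$ of $S$ arising at time $u$ satisfies
$$|\Delta|\le1,\qquad\mathbb E\Delta=a_u-a'_u,\qquad\mathbb E\Delta^2\le4\|\rho-\rho'\|_u^2\le8(a_u+a'_u).$$
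The test group is Poisson with mean size $n$. Campbell's formula and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathbb E(e^{S/16}\mid\rho')\le e^{n(3\bar a-\bar a')/32},\qquad\mathbb E(e^{-S/16}\mid\rho')\le e^{n(3\bar a'-\bar a)/32}.$$

In case (i), (5) gives $\bar a\le z/3$. By Markov's inequality,
$$P(S>nz)\le e^{nz/32-nz/16}\le e^{-2L}\le N^{-2}.$$

In case (ii), (5) gives $\bar a\ge70z$, and (2) gives $\mathbb E\bar a'\le11z$. Thus $\bar a'\le22z$ with probability at least $1/2$. On that event,
$$P(S\le nz\mid\rho')\le e^{nz/16+n(66z-70z)/32}=e^{-nz/16}\le1/2.\qquad∎$$

### S3.3 Proof of Theorem 2(b)

We show that a phase at rate $\lambda$ costs $O(\lambda)$ plus a drift term, and that phases with large $\lambda$ are rarely reached. In this subsection, put
$$\Lambda=\max\left\{R,\ N\left(\frac{L(W+\log N)}N\right)^{1/(1+q)}\right\}\ge\lambda_0.$$
Every strategy has $\mathbb E C\lesssim N$, so we may assume $\Lambda<N$. Let $z_*=\Lambda/N$ and $w_*=w(z_*)$. Then (4) holds with $z=z_*$, and
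$$(W+1)w_*\le128z_*.\tag{6}$$

**Step 1: the drift term.** Let $J_i=[iw_*,(i+2)w_*)$. For $t\in[iw_*,(i+1)w_*)$, define
$$b(t)=z_*+\omega(J_i)^2+\nu(J_i)+\mathbf 1\{t>1-w_*\}.$$
Set $B=N\int_0^1b(t)\,dt$, so that $B\ge\Lambda$.

For $x\in[0,1]$ we have $x^2\le z_*+z_*^{(1-p)/2}x^p$. Indeed, if $x^2>z_*$, then $x^2\le x\le x(x/\sqrt{z_*})^{p-1}$. The $J_i$ form two disjoint families, so Assumptions 2 and 3 give
$$\int_0^1b(t)\,dt\le2z_*+2w_*V^pz_*^{(1-p)/2}+(2W+1)w_*.$$
Since $V^p=(N/A)(R/N)^{1+q+p/2}$ and $z_*\ge R/N$,
$$w_*V^pz_*^{(1-p)/2}\le128(L/A)(R/N)^{3/2}.$$
Together with (6), this gives $B\lesssim\Lambda+(L/A)R\sqrt{R/N}$. It remains to prove $\mathbb E C\lesssim B$.

**Step 2: holdouts in one phase.** Consider a phase with rate $\lambda<N$, and condition on the history at its start $t_0$. This is a stopping time, so later arrivals form a fresh Poisson process. The inequality $\lambda\ge\lambda_0$ is equivalent to
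$$L(N/\lambda)^q\log N\le\lambda.\tag{7}$$
There are at most $3\log N$ levels. The expected number of patients held out in the phase is therefore at most
$$\lambda+\sum_z\frac{Nz}\lambda\,2n(z)\le\lambda+384L(N/\lambda)^q\log N\le385\lambda.$$

**Step 3: the alarm intensity.** Give each patient after $t_0$ an untreated outcome, revealed only if that patient is held out. Call the arrivals, covariates, untreated outcomes and patients' coins the *data*. The data are independent of the launch times. They determine the scores which Algorithm 1 would produce if this phase continued until time $1$. They also determine the result of every possible audit. Define
$$h(t)=\sum_z\frac{Nz}\lambda\,\mathbf 1\{\text{a level-}z\text{ audit launched at }t\text{ would raise an alarm by time }1\}.$$
Then $h\le2N/\lambda$.

Given the data, the launch times of audits which would raise an alarm form a Poisson process of intensity $h$. Let $\sigma$ be the first of them, or $1$ if there is none. Then $\mathbb E\int_{t_0}^\sigma h(t)\,dt\le1$. The phase ends at a time $\tau\le\min\{1,\sigma+w(\lambda/N)\}$. By (7),
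$$\mathbb E\int_{t_0}^\tau h(t)\,dt\le1+\frac{2N}\lambda\,w(\lambda/N)\le257.$$

Let $\bar h(t)$ be the conditional expectation of $h(t)$ given the data and launch times up to $t$. This information determines both $\rho_t$ and the event $\{\tau>t\}$. Hence
$$\mathbb E\int_{t_0}^\tau\bar h(t)\,dt\le257.\tag{8}$$
Later data are independent of this information, so Lemma S2 applies to each term of $\bar h(t)$.

**Step 4: phases with $\lambda\le\Lambda$.** Suppose $\xi_t\ge284b(t)$. Then $b(t)<1$, so $t\le1-w_*$. Choose the power of two $z\in(\xi_t/284,\xi_t/142]$.

We have $z\ge b(t)\ge z_*\ge\lambda/N$, so this level is in use and $w(z)\le w_*$. The audit window lies in $[0,1]$ and in the interval $J_i$ defining $b(t)$, so $d\le b(t)\le z$. Lemma S2(ii) gives $\bar h(t)\ge N\xi_t/(1136\lambda)$. Consequently, for every $t$,
$$N\xi_t\le284Nb(t)+1136\lambda\bar h(t).$$
By (8) and Step 2,
$$\mathbb E(\text{cost of the phase})\lesssim\lambda+N\,\mathbb E\int_{t_0}^\tau b(t)\,dt.\tag{9}$$

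**Step 5: phases with $\lambda>\Lambda$.** Suppose first that $\lambda<N$. Lemma S1 gives $N\,\mathbb E\int_{t_0}^1\xi_t\,dt\le208\Lambda$, so (9) holds again.

All levels in use now exceed $z_*$, so every audit launched at $t$ has $d\le b(t)$. The levels below $6(\xi_t+b(t))$ sum to at most $12(\xi_t+b(t))$. Applying Lemma S2(i) to the other levels gives
$$\bar h(t)\le\frac N\lambda\left\{12(\xi_t+b(t))+2N^{-2}\right\}.$$
The probability of an alarm in the phase is therefore at most
$$\mathbb E\int_{t_0}^1\bar h(t)\,dt\le c_1B/\lambda\tag{10}$$
for an absolute constant $c_1\ge1$.

If $\lambda\ge N$, the phase has no alarm and has expected cost at most $k_1\lambda$.

**Step 6: summing over phases.** Write $\lambda_m=2^m\lambda_0$. Phases occupy disjoint time intervals, so (9) gives
$$\mathbb E C\lesssim B+\sum_m\lambda_mP(\text{phase }m\text{ is reached}).$$
Let $m_1$ be the first index with $\lambda_{m_1}>4c_1B$. Since $\lambda_0\le B$, we have $\lambda_{m_1}\le8c_1B$. By (10), phase $m_1+j$ is reached with probability at most $4^{-j}$. The sum is thus at most $3\lambda_{m_1}\lesssim B$. ∎

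## S4 Proofs of Theorems 3 and 4

### S4.1 A family of hard problems

Fix an integer $K\ge1$ and a number $\epsilon\in(0,1/10]$ with $2\epsilon K^{1/p}\le V$. Put
$$A'=A\epsilon^{2-2q}\ge25,\qquad M=\lceil e^{A'/10}\rceil.$$
Then $M\ge10$ and $5\log(2eM)\le5\log(4e)+A'/2\le A'$.

Let $\mu_t=\mu$ be uniform on $\{-1,1\}^M$. The coordinate functions $x_j$ are orthonormal, and we drop the subscript from the norm. Divide $[0,1]$ into $K$ equal blocks. On each block, let $a(t)$ rise linearly from $0$ to $\epsilon$ at the midpoint and fall linearly back to $0$. Each block has an index $\theta\in\{1,\dots,M\}$, and on that block
$$f_t(x)=\tfrac12+a(t)x_\theta,\qquad g_t(x,\rho)=\tfrac12-k_1+k_2\|\rho-f_t\|^2.$$
The family consists of all $M^K$ choices of indices. Both functions take values in $[1/4,3/4]$. Assumption 1 holds, as does Assumption 3 with $W=0$.

Because $a$ vanishes at block boundaries,
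$$\|f_t-f_u\|_\infty\le2\epsilon\min(1,K|t-u|)\le V|t-u|^{1/p}.$$
This gives Assumption 2.

For Assumption 4, the learner returns $1/2$ if $n\le A\epsilon^{-2q}$. Its error is then at most $\epsilon^2\le(A/n)^{1/q}$. Otherwise it computes
$$\hat\beta_j=\frac1n\sum_i(Y_i-\tfrac12)X_{ij},$$
chooses $\hat\theta$ to maximise $|\hat\beta_j|$, and returns $\frac12+\hat\beta_{\hat\theta}x_{\hat\theta}$.

Let $\beta$ be the coefficient vector of $f_u-\frac12$, supported on the index $\theta$, and let $\eta=\|\hat\beta-\beta\|_\infty$. If $\hat\theta=\theta$, the squared error is at most $\eta^2$. If not, then $|\hat\beta_{\hat\theta}|\le\eta$ and $|\beta_\theta|\le2\eta$, so the squared error is at most $5\eta^2$.

We have $\|\mathbb E\hat\beta-\beta\|_\infty\le\omega(J')$. Hoeffding's inequality gives
$$\mathbb E\|\hat\beta-\mathbb E\hat\beta\|_\infty^2\le\int_0^\infty\min(1,2Me^{-2ny})\,dy=\frac{\log(2eM)}{2n}.$$
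The expected error is thus at most $A'/n+10\omega(J')^2$. For $n>A\epsilon^{-2q}$ we have
$$A'/n=\epsilon^2(A\epsilon^{-2q}/n)\le\epsilon^2(A\epsilon^{-2q}/n)^{1/q}=(A/n)^{1/q},$$
as required.

When $p=q=1$, the drift is $V$-Lipschitz and $M$ does not depend on $N$. The estimator $\bar Y+\sum_j\hat\beta_jx_j$, truncated to $[0,1]$, estimates any time average of $f_t$ or $g_t$ with mean-square error at most $(M+1)/(4n)$. This verifies HEAL's A4 in its original form. Their other assumptions are immediate.

### S4.2 The information available to a strategy

**Lemma S3.** *Put $\Gamma=\log M$ for a general strategy and $\Gamma=M$ for a holdout-free strategy. If*
$$\epsilon^4(N/K+1)\le\Gamma/100,\tag{11}$$
*then the expected cost, averaged over the family, is at least $\min(k_1,k_2)N\epsilon^2/36$.*

*Proof.* The idea is that a low-cost strategy must identify $\theta$, but must also keep its scores so close to $1/2$ that scored patients reveal little.

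Draw the block indices independently and uniformly, and fix one block. Condition on the arrival times, the strategy's randomisation and all observations before the block. The block's index remains uniform.

For the patients in the block, write $a_i=a(t_i)$ and $Q=\sum_ia_i^2$. Let $H$ be the number held out. For scored patients, write $r_i=\rho_i-\frac12$ and $r_{ij}=\int r_i(x)x_j\,d\mu$. Define
$$U_j=H+\sum_{\text{scored}}\|r_i-a_ix_j\|^2,\qquad Z=H+\sum_{\text{scored}}\|r_i\|^2.$$
The block costs at least $\min(k_1,k_2)U_\theta$.

For $j\ne j'$,
$$\|r_i-a_ix_j\|^2+\|r_i-a_ix_{j'}\|^2\ge\tfrac12a_i^2\|x_j-x_{j'}\|^2=a_i^2.$$
Hence $U_j+U_{j'}\ge Q$, and the events $G_j=\{U_j<Q/2\}$ are disjoint. On each of them, $Z\le2U_j+2Q<3Q$.

Modify the strategy as follows. If an action would take the running value of $Z$ above $3Q$, replace it and all later actions in the block by the score $1/2$. Redefine $G_j$ to require also that no replacement occurs. The events remain disjoint and their probabilities are unchanged. Now $Z\le3Q$ always.

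Let $P_j$ be the law of the block's observations under the modified strategy when $\theta=j$. Let $P_0$ be the law in which held-out outcomes have mean $1/2$ and scored outcomes have mean
$$\tfrac12-k_1+k_2(\|r_i\|^2+a_i^2)\in[1/4,3/4].$$
The conditional means under $P_j$ and $P_0$ differ by $a_i\le\epsilon$ for a held-out patient. For a scored patient they differ by $2k_2a_i|r_{ij}|\le\epsilon|r_{ij}|$. By (1) and the chain rule, both $\mathrm{KL}(P_j\|P_0)$ and $\mathrm{KL}(P_0\|P_j)$ are at most
$$6\epsilon^2\,\mathbb E\Big(H+\sum_{\text{scored}}r_{ij}^2\Big),\tag{12}$$
where the expectation is under the first argument of the divergence.

Suppose $Q\le Q_0:=\Gamma/(50\epsilon^2)$. For a general strategy, (12) is at most $18\epsilon^2Q$. Fano's inequality gives
$$\frac1M\sum_jP_j(G_j)\le\frac{\log2}{\log10}+\frac{18}{50}<\frac23.$$

For a holdout-free strategy, $H=0$. Bessel's inequality $\sum_jr_{ij}^2\le\|r_i\|^2$ then gives
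$$\frac1M\sum_j\mathrm{KL}(P_0\|P_j)\le\frac{18\epsilon^2Q}M.$$
By disjointness and the inequalities of Pinsker and Jensen,
$$\frac1M\sum_jP_j(G_j)\le\frac1M+\sqrt{\frac9{50}}<\frac23.$$

In both cases, the original strategy has conditional expectation of $U_\theta$ at least $Q/6$ whenever $Q\le Q_0$.

It remains to average over the arrivals. We have $\mathbb EQ=N\epsilon^2/(3K)$ and $\operatorname{var}Q\le\epsilon^2\mathbb EQ$. By (11),
$$\mathbb E\left(Q\mathbf 1\{Q\le Q_0\}\right)\ge\mathbb EQ-\frac{\mathbb E(Q^2)}{Q_0}\ge\mathbb EQ\left(1-\frac{\mathbb EQ+\epsilon^2}{Q_0}\right)\ge\frac{\mathbb EQ}2.$$
Summing over the $K$ blocks proves the lemma. ∎

### S4.3 Choice of parameters

In each case we choose $z\le\min(1,V^2)$ and put $\epsilon^2=z/100$. Once (11) is checked, Lemma S3 gives the bound $\kappa Nz$.

*Proof of Theorem 3.* Take $z=\min(R/N,V^2,1)$ and $K=\lceil V^pz^{-p/2}\rceil$. Then $K\le2V^pz^{-p/2}$, so $2\epsilon K^{1/p}\le V$. The inequality $z\le R/N$ gives $Nz^{1+q}\le AK$. Hence
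$$\epsilon^4N/K=\epsilon^{2-2q}\,\epsilon^{2+2q}N/K\le10^{-4}A'.$$
Also $\epsilon^4\le10^{-4}A'$. Since $\log M\ge A'/10$, condition (11) holds. ∎

*Proof of Theorem 4.* Let $z$ be the minimum displayed in the relevant case of the theorem.

If $q=1$, again take $K=\lceil V^pz^{-p/2}\rceil$. Then $Nz^2\le e^{A/10}K\le MK$.

If $q>1$, take $K=1$. Then $A'\ge Az^{1-q}\ge10\log N$, so $M\ge N$.

In both cases $2\epsilon K^{1/p}\le V$ and $\epsilon^4(N/K+1)\le2\times10^{-4}M$, which gives (11). ∎

## S5 Proof of Theorem 5

All distances in this section are in $L^2(\mu)$.

**Local nets.** Take $\phi\in\mathcal F$ and $r\le1$. Suppose $m\ge2$ members of $\mathcal F$ lie within $r$ of $\phi$ and are pairwise more than $r/8$ apart. With $n=\lceil512A/r^2\rceil$ observations, Markov's inequality shows that the learner comes within $r/16$ of the true member with probability at least $1/2$. These $m$ events are disjoint.

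By (1), the law of the sample under each member has divergence at most $6nr^2\le3078A$ from its law under $\phi$. Fano's inequality gives $\log m\le2\log2+6156A$. A maximal separated set is a net. There is thus an integer $M\le e^{c_2A}$, with $c_2$ absolute, such that every such ball in $\mathcal F$ contains an $(r/8)$-net listed with exactly $M$ entries, allowing repeats.

**The strategy.** Let $\epsilon$ be the smallest integer power of two with
$$k_2^2N\epsilon^5\ge12168\,VM(1+\log M).\tag{13}$$
It suffices to achieve $\mathbb E C\lesssim N\epsilon^2$. If $\epsilon>1$, any fixed score does so. Otherwise write $\epsilon=2^{-k}$, and divide time into $K=\lceil8V/\epsilon\rceil\le9V/\epsilon$ equal epochs.

Each epoch has stages $j=k,k-1,\dots,0$, in that order. Stage $j\ge1$ lasts for time $8^{-j}/(2K)$, and stage $0$ fills the rest of the epoch. Put $r_j=2^j\epsilon$, and start from any $\phi_k\in\mathcal F$.

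In stage $j$, take the $(r_j/8)$-net of the ball of radius $r_j$ about $\phi_j$, and assign each patient a uniformly random entry. For $j\ge1$, let $\phi_{j-1}$ be an entry with the fewest adverse events.

**One stage.** Let $\bar f$ be the true risk at the start of the epoch. Throughout the epoch, $\|f_t-\bar f\|\le\epsilon/8$. Call stage $j$ *good* if $\|\phi_j-\bar f\|\le r_j$. Stage $k$ is good, since $r_k=1$.

Condition on the past at the start of a good stage $j\ge1$. The event counts of the entries are independent Poisson variables, with means at most $m_j=N8^{-j}/(2KM)$. By Assumption 1, the mean for entry $\rho$ is $m_j$ times the stage average of
$$\int f_t\,d\mu-k_1+k_2\|\rho-f_t\|^2.$$

Some entry is within $r_j/4$ of every $f_t$ in the epoch. An entry further than $r_j/2$ from $\bar f$ is at least $3r_j/8$ from every such $f_t$. The means of these two entries therefore differ by at least $m_jk_2r_j^2/13$.

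For independent Poisson variables with means $u<v\le m_j$, the Chernoff bound gives
$$P\{\mathrm{Pois}(v)\le\mathrm{Pois}(u)\}\le e^{-(\sqrt v-\sqrt u)^2}\le e^{-(v-u)^2/(4m_j)}.$$
By a union bound and (13), stage $j-1$ fails to be good with probability at most
$$M\exp(-m_jk_2^2r_j^4/676)\le M\exp\{-2^j(1+\log M)\}\le e^{-2^j}.$$

**Total cost.** Let $j_*$ be the last stage in the initial run of good stages. Then $P(j_*=j)\le e^{-2^j}$ for $j\ge1$, so
$$\mathbb Er_{j_*}^2\le\epsilon^2\Big(1+\sum_{j\ge1}4^je^{-2^j}\Big)\lesssim\epsilon^2.$$

Every score used from stage $j$ to the end of the epoch is within $r_j+r_{j-1}+\dots+r_0\le2r_j$ of $\phi_j$. If stage $j$ is good, all these scores are within $4r_j$ of $f_t$. Consequently, any score used in any stage $j$ has squared error at most $16(r_j^2+r_{j_*}^2)$.

Stage $j$ occupies at most a fraction $8^{-j}$ of its epoch. By compensation,
$$\mathbb E C\lesssim N\Big(\epsilon^2+\sum_{j\ge0}8^{-j}4^j\epsilon^2\Big)\lesssim N\epsilon^2\lesssim e^{cA}V^{2/5}N^{3/5}.\qquad∎$$
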